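\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Mirr}{\mathrm{Mirr}}

\title{Mirror Descent for Constrained Problems with Large Subgradients: a Proof by Changing the Distance Generating Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Starting from the work of Stonyakin, Stepanov, Gasnikov and Titov \cite{SSGT}, we study Mirror Descent with normalized productive and non-productive steps for problems with a non-smooth functional constraint. We give a short self-contained proof of their main convergence theorem, for an arbitrary norm and with the same constants. The function minimized at each step becomes, after a constant is added, a non-negative distance generating function. Hence the elementary estimate for the starting point applies to every iterate. The proof needs no separate Mirror Descent lemma, no three-point identity and no separate sums over the two kinds of steps. Quasi-convex functionals and restarts for strongly convex problems are treated as consequences.
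\end{abstract}

\section{Introduction}

A classical way to handle a functional constraint in non-smooth optimization is to switch between subgradients of the objective and of the constraint. The idea is due to Polyak \cite{Polyak}. Its non-Euclidean form is based on Mirror Descent \cite{NY,BT}, and adaptive versions were developed in \cite{BDGST}.

In \cite{SSGT} the steps of both kinds are normalized, so that the number of iterations does not depend on the size of the subgradients. The main result (\cite{SSGT}, Theorem 3.2) bounds the accuracy after $\lceil 2\Theta_0^2/\varepsilon^2\rceil$ iterations. Its proof applies the Mirror Descent lemma to each kind of step, adds up the two families of inequalities, and then checks that a productive step exists. The lemma is itself derived from the optimality condition of the proximal step and the three-point identity of Chen and Teboulle \cite{CT}; see \cite{BDGST}, Lemma 1. Later analyses of non-Euclidean switching schemes also begin with such a lemma (\cite{Nes24}, Lemma 2; \cite{Alk}, Lemma 2.2).

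The proofs in \cite{BDGST,SSGT} use one more fact: if $x^0$ minimizes a non-negative distance generating function $d$, then its Bregman divergence satisfies $V(x^0,u)\leqslant d(u)$. We observe that this fact already does the work of the lemma, because every iterate is the starting point for another such function with the same divergence.

The argument has classical relatives. Counting the steps which decrease a non-negative quantity is the idea of the perceptron bound \cite{Nov}, and it is used for Euclidean switching schemes in \cite{Nes04}, Section 3.2. Iterates are viewed as minimizers of affine perturbations of $d$ in dual averaging \cite{Nes09} and in its comparisons with Mirror Descent \cite{McM,JKM}. It is also well known that such perturbations preserve $V$. We claim a simpler derivation, not a new method or a new rate.

The paper contains the following results.

- The main theorem of \cite{SSGT} is proved in full from the definitions (Sections 2 and 3).

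- The same argument is applied to a quasi-convex objective and constraint (Section 4).

- The restart estimate for strongly convex problems is deduced, with a correction to the scaling in \cite{SSGT} (Section 5).

\section{Problem Statement and Proximal Setup}

Let $E$ be a finite-dimensional space with a norm $\|\cdot\|$, let $\|\cdot\|_*$ be the dual norm, and let $Q\subset E$ be closed and convex. We fix a solution $x_*$ of the problem
\begin{equation}\label{problem}
f(x)\to\min_{x\in Q},\qquad g(x)\leqslant 0.
\end{equation}
The constraint $g$ is convex and $M_g$-Lipschitz. As in \cite{SSGT}, the Lipschitz condition is used in the form $\|\nabla g(x)\|_*\leqslant M_g$, where $\nabla g(x)$ is the subgradient available at $x\in Q$.

A \emph{distance generating function} (d.g.f.) is a non-negative, continuously differentiable function $d$ on $Q$ with
$\langle\nabla d(x)-\nabla d(u),x-u\rangle\geqslant\|x-u\|^2$ for all $x,u\in Q$. We call its minimizer on $Q$ its \emph{center}. The Bregman divergence and the proximal step are
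\begin{gather*}
V(x,u)=d(u)-d(x)-\langle\nabla d(x),u-x\rangle,\\
\Mirr_x(p)=\arg\min_{u\in Q}\{\langle p,u\rangle+V(x,u)\}.
\end{gather*}
Adding an affine function to $d$ changes neither $V$ nor the differences of gradients.

We need two standard estimates. First, for all $x,u\in Q$,
\begin{equation}\label{lower}
V(x,u)=\int_0^1\langle\nabla d(x+t(u-x))-\nabla d(x),u-x\rangle\,dt\geqslant\frac12\|u-x\|^2 .
\end{equation}
Second, at the center $c$ of $d$ we have $d(c)\geqslant0$ and $\langle\nabla d(c),u-c\rangle\geqslant0$, so
\begin{equation}\label{start}
V(c,u)\leqslant d(u)\qquad\forall u\in Q.
\end{equation}

\section{Mirror Descent with Normalized Steps: the Main Theorem}

Algorithm \ref{alg} below is Algorithm 2 of \cite{SSGT}, written in terms of normalized directions. We agree that normalizing the zero vector gives zero. Progress in the objective is measured by
$$
v_f(x,x_*)=\left\langle\frac{\nabla f(x)}{\|\nabla f(x)\|_*},\,x-x_*\right\rangle ,
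$$
where $\nabla f(x)$ is a (sub)gradient of $f$.

\begin{algorithm}
\caption{Mirror Descent with normalized steps \cite{SSGT}}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\varepsilon>0$, a d.g.f.\ $d$, and $\Theta_0>0$ with $d(x_*)\leqslant\Theta_0^2$
\STATE $x^0=$ the center of $d$, \ $I=\emptyset$, \ $N=\lceil2\Theta_0^2/\varepsilon^2\rceil$
\FOR{$k=0,\dots,N-1$}
\IF{$g(x^k)\leqslant\varepsilon\|\nabla g(x^k)\|_*$}
\STATE $p_k=\nabla f(x^k)/\|\nabla f(x^k)\|_*$, add $k$ to $I$ \quad(productive step)
\ELSE
\STATE $p_k=\nabla g(x^k)/\|\nabla g(x^k)\|_*$ \quad(non-productive step)
\ENDIF
\STATE $x^{k+1}=\Mirr_{x^k}(\varepsilon p_k)$
\ENDFOR
\ENSURE a point $\bar x$ with the least value of $f$ among $x^k$, $k\in I$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\cite{SSGT}, Theorem 3.2]\label{main}
When Algorithm \ref{alg} stops, the set $I$ is non-empty and
\begin{equation}\label{claim}
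\min_{k\in I}v_f(x^k,x_*)\leqslant\varepsilon,\qquad \max_{k\in I}g(x^k)\leqslant\varepsilon M_g .
\end{equation}
\end{theorem}

\begin{proof}
1) Put $d_0=d$ and
\begin{equation}\label{dk}
d_{k+1}(u)=V(x^k,u)-\varepsilon\langle p_k,x^k-u\rangle+\frac{\varepsilon^2}{2}.
\end{equation}
This function differs from $d$ by an affine function, and $x^{k+1}$ minimizes it by the definition of $\Mirr$. By \eqref{lower} and $\|p_k\|_*\leqslant1$, it is at least $\frac12(\|u-x^k\|-\varepsilon)^2\geqslant0$. So every $d_k$ is a d.g.f.\ with center $x^k$ and divergence $V$, and \eqref{start} gives $V(x^k,x_*)\leqslant d_k(x_*)$.

Therefore $\langle p_k,x^k-x_*\rangle>\varepsilon$ implies $d_{k+1}(x_*)<d_k(x_*)-\varepsilon^2/2$. This cannot happen at all $N$ steps, since $d_0(x_*)\leqslant N\varepsilon^2/2$ and $d_N(x_*)\geqslant0$. Hence
\begin{equation}\label{good}
\langle p_k,x^k-x_*\rangle\leqslant\varepsilon\quad\text{for some }k<N.
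\end{equation}

2) This step is productive, because at a non-productive step
$$
\langle\nabla g(x^k),x^k-x_*\rangle\geqslant g(x^k)-g(x_*)>\varepsilon\|\nabla g(x^k)\|_* .
$$
So \eqref{good} says that $v_f(x^k,x_*)\leqslant\varepsilon$ for some $k\in I$. Finally, $g(x^k)\leqslant\varepsilon\|\nabla g(x^k)\|_*\leqslant\varepsilon M_g$ for every $k\in I$.
\end{proof}

An arbitrary starting point with $V(x^0,x_*)\leqslant\Theta_0^2$ is covered as well: take $V(x^0,\cdot)$ as the d.g.f. The estimate for the values of a Lipschitz objective follows at once.

\begin{corollary}
If $f$ is convex and $\|\nabla f(x)\|_*\leqslant M_f$ on $Q$, then $f(\bar x)-f(x_*)\leqslant\varepsilon M_f$.
\end{corollary}

\begin{proof}
For $k$ from \eqref{good} we have $f(\bar x)-f(x_*)\leqslant f(x^k)-f(x_*)\leqslant\langle\nabla f(x^k),x^k-x_*\rangle\leqslant\varepsilon M_f$.
\end{proof}

\begin{remark}
Both this proof and the one in \cite{SSGT} use \eqref{lower}, \eqref{start}, one completion of a square and the subgradient inequality for $g$. Written out with its lemma, the earlier proof has four further parts:

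(a) the optimality condition for the proximal step, in addition to the one for $x^0$;

(b) the splitting of $x^k-x_*$ at $x^{k+1}$ and the three-point identity;

(c) two one-step estimates, summed over $I$ and over its complement;

(d) a separate argument that $I\neq\emptyset$.

The classical counting argument removes (c) and (d), but still needs the lemma, that is, (a) and (b). The choice \eqref{dk} removes these too. It shows that the Mirror Descent inequality for a normalized step, $V(x^{k+1},u)\leqslant d_{k+1}(u)$, is an instance of the starting estimate \eqref{start} and needs no calculation of its own.
\end{remark}

\section{Quasi-convex functionals}

The proof of Theorem \ref{main} uses no property of the vectors $\nabla f(x^k)$. So \eqref{claim} holds for a quasi-convex objective, with Clarke subgradients or normals to level sets as directions (cf.\ \cite{SSGT}, Theorem 4.1). Moreover, \eqref{good} holds for any directions with $\|p_k\|_*\leqslant1$. This allows a quasi-convex constraint too.

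For a continuous quasi-convex $\phi:E\to\mathbb R$, call $p\neq0$ a \emph{normal} to $\phi$ at $x$ if $\langle p,x-y\rangle\geqslant0$ for all $y\in E$ with $\phi(y)<\phi(x)$. A non-zero subgradient of a convex functional is a normal. We let $y$ range over $E$ and not just over $Q$, since otherwise any non-zero linear functional constant on $Q$ would qualify. The following lemma is due to Nesterov (\cite{Nes04}, Lemma 3.2.1; \cite{Nes24}, Lemma 1).

\begin{lemma}\label{ball}
If $p$ is a normal to $\phi$ at $x$, $\|p\|_*=1$ and $\langle p,x-x_*\rangle\leqslant\varepsilon$, then
$\phi(x)\leqslant\max\{\phi(y):\|y-x_*\|\leqslant\varepsilon\}$.
\end{lemma}

\begin{proof}
Take $e$ with $\|e\|=\langle p,e\rangle=1$. For $t>\varepsilon$ we have $\langle p,x-(x_*+te)\rangle<0$, so $\phi(x)\leqslant\phi(x_*+te)$. Let $t\downarrow\varepsilon$.
\end{proof}

\begin{theorem}[cf.\ \cite{SSGT}, Theorem 7.1]
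Let $f$ and $g$ be continuous and quasi-convex on $E$, and let $g$ be $M_g$-Lipschitz. Run Algorithm \ref{alg} with normals in place of subgradients and with the test $g(x^k)\leqslant\varepsilon M_g$. Then $I\neq\emptyset$, the estimates \eqref{claim} hold, and
$$
f(\bar x)\leqslant\max\{f(y):\|y-x_*\|\leqslant\varepsilon\}.
$$
\end{theorem}

\begin{proof}
Take $k$ from \eqref{good}. If this step were non-productive, Lemma \ref{ball} would give $g(x^k)\leqslant g(x_*)+\varepsilon M_g\leqslant\varepsilon M_g$, contrary to the test. So $k\in I$, which gives the first estimate in \eqref{claim}. The second is the test itself. The last claim is Lemma \ref{ball} for $f$ at $x^k$.
\end{proof}

\section{Restarts for strongly convex problems}

We return to the setting of Section 2 and suppose that $f$ and $g$ are $\mu$-strongly convex on $Q$. Let $f$ be convex on $E$ with an $L$-Lipschitz gradient. Then
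\begin{equation}\label{tau}
f(x)-f(x_*)\leqslant\tau(\|x-x_*\|),\qquad
\tau(\delta)=\max\left\{\delta\|\nabla f(x_*)\|_*+\frac{L\delta^2}{2},\ \delta\right\}.
\end{equation}
Let $d$ be a d.g.f.\ on $E$ with $d\leqslant\Omega^2$ on the unit ball, and let $y^0\in Q$ satisfy $\|y^0-x_*\|\leqslant R_0$. Put
$$
m=\max\{1,M_g\},\quad R_s^2=2^{-s}R_0^2,\quad \varepsilon_s=\frac{\mu R_s^2}{2},\quad \delta_s=\tau^{-1}(\varepsilon_s)\leqslant\varepsilon_s .
$$
For $s\geqslant1$ put $\rho_s=\sqrt m\,R_{s-1}$. Let $y^s$ be the output of Algorithm \ref{alg} with accuracy $\delta_s$, the d.g.f.\ $\rho_s^2\,d\big((x-y^{s-1})/\rho_s\big)$ and $\Theta_0=\Omega\rho_s$. Up to scaling, this is the restart scheme of \cite{BDGST,SSGT}.

\begin{theorem}\label{restart}
Let $0<\varepsilon<\mu R_0^2/2$ and $S=\left\lceil\log_2\frac{\mu R_0^2}{2\varepsilon}\right\rceil$. Then
$$
f(y^S)-f(x_*)\leqslant\varepsilon,\qquad g(y^S)\leqslant\varepsilon M_g,\qquad \|y^S-x_*\|^2\leqslant\frac{2m\varepsilon}{\mu},
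$$
and the total number of iterations is at most
$$
S+\sum_{s=1}^S\frac{2\Omega^2mR_{s-1}^2}{\delta_s^2}=O\left(\frac1\varepsilon\right).
$$
\end{theorem}

We postpone the proof to the Appendix.

\begin{remark}
Theorem 5.1 of \cite{SSGT} has no factor $R_{s-1}^2$ in the length of a stage. For $R_0\leqslant1$ our bound is at most the one stated there. For larger $R_0$ the procedure printed there can fail. Take $Q=[0,4]$, $d(x)=x^2/2$, $f(x)=(x-4)^2/8$, $g=f-2$ and $y^0=0$, with $\Omega^2=1/2$, $\mu=L=1/4$, $M_g=1$, $R_0=4$ and $\varepsilon=1$. Then $S=1$ and $\delta_1=1$. A stage of $\lceil2\Omega^2/\delta_1^2\rceil=1$ iteration returns $y^0$, while $f(y^0)-f(x_*)=2>\varepsilon$.
\end{remark}

\section{Conclusion}

After one step, a run of normalized Mirror Descent continues as a run of the same method for a new distance generating function. If the step did not meet the required accuracy, the value of this function at $x_*$ has dropped by more than $\varepsilon^2/2$. That value is never negative, which proves the main theorem of \cite{SSGT}. The constraint is needed only to show that the successful step is productive, so the same reasoning serves convex and quasi-convex problems.

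\section{Appendix: Proof of the Restart Estimate}

\begin{proof}[Proof of Theorem \ref{restart}]
The functional $F=\max\{f-f(x_*),\,g\}$ is $\mu$-strongly convex and non-negative on $Q$, and $F(x_*)=0$. For $x\in Q$ and $0<t<1$ this gives
$$
0\leqslant F(x_*+t(x-x_*))\leqslant tF(x)-\frac\mu2t(1-t)\|x-x_*\|^2 .
$$
Dividing by $t$ and letting $t\downarrow0$, we get $F(x)\geqslant\frac\mu2\|x-x_*\|^2$.

Suppose that $\|y^{s-1}-x_*\|\leqslant\rho_s$, which is true for $s=1$. Then the d.g.f.\ of stage $s$ is at most $\Omega^2\rho_s^2$ at $x_*$, so Theorem \ref{main} applies. Together with Lemma \ref{ball} and \eqref{tau} it gives
$$
f(y^s)-f(x_*)\leqslant\tau(\delta_s)=\varepsilon_s,\qquad g(y^s)\leqslant\delta_sM_g\leqslant\varepsilon_sM_g .
$$
(If $\nabla f$ vanishes at a productive point, that point minimizes $f$ and the first bound is immediate.) Thus $F(y^s)\leqslant m\varepsilon_s$, and
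$$
\|y^s-x_*\|^2\leqslant\frac{2m\varepsilon_s}{\mu}=\rho_{s+1}^2 .
$$
This completes the induction. The three estimates follow from $\varepsilon_S\leqslant\varepsilon$.

Stage $s$ takes $\lceil2\Omega^2mR_{s-1}^2/\delta_s^2\rceil$ iterations, which gives the stated sum. Since $\tau^{-1}$ is concave and vanishes at zero, $\delta_s\geqslant(\delta_1/\varepsilon_1)\varepsilon_s$. Also $R_{s-1}^2=4\varepsilon_s/\mu$. So the $s$-th term is $O(1/\varepsilon_s)$, and $\sum_{s=1}^S1/\varepsilon_s\leqslant2/\varepsilon_S\leqslant4/\varepsilon$.
\end{proof}

\end{document}
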